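# Counting the Coefficients That Must Miss the Oracle Variance in Sparse Gaussian Linear Models: A Dimension-free Bound

Claude

*Autonomous unpublished manuscript*

**Summary:** Under selection consistency, the SPARES estimator of Fei et al. (2019) has at every coefficient the asymptotic variance of an oracle that knows the active set. We determine how much of this guarantee can survive without a lower bound on the signal strength. The design and errors are Gaussian, the noise level is known, and the design eigenvalues lie in a fixed interval with endpoint ratio $\kappa$. There are $p\ge n$ coefficients, at most $s$ are nonzero, and $s\log p=o(n)$. Call a coefficient exceptional if its mean squared error, maximized over its own value and the overall sign of the others, exceeds $1+\delta$ times the oracle variance. As $n\to\infty$ and then $\delta\to0$, every estimator has in the worst case at least
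$$\{1+o(1)\}\,2(\sqrt\kappa-1)^2\,s\,\delta^{-1}\log(1/\delta)$$
exceptional coefficients. This bound is attained, with its constant, if the design covariance is known, or if it is unknown and $(s\log p)^3=o(n)$. The attaining estimator is not claimed to be efficiently computable. If $s\log p=o(\sqrt n)$ and SPARES selects nothing under the global null with probability tending to one, its worst-case count is at least of order $s\log(p/s^2)/\delta$.

**Key words:** High-dimensional inference; Minimax lower bound; Oracle variance; Partial regression; Selection consistency; Superefficiency.

## 1. Introduction

Suppose that we observe
$$\boldsymbol Y=\boldsymbol X\beta+\boldsymbol\varepsilon,\tag{1}$$
where the $n\times p$ matrix $\boldsymbol X=(X_1,\ldots,X_p)$ has independent rows with covariance $\Sigma$ and the errors have unit variance. Let $S$ be the support of $\beta$. An oracle that knows $S$ estimates $\beta_j$ by regressing $\boldsymbol Y$ on the columns in $S\cup\{j\}$. Its asymptotic variance is $\sigma_j^2/n$, where
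$$\sigma_j^2=\{(\Sigma_{S\cup\{j\}})^{-1}\}_{jj},\qquad 1/\Sigma_{jj}\le\sigma_j^2\le(\Sigma^{-1})_{jj}.\tag{2}$$

Two lines of work bear on whether (2) is attainable when $p\ge n$. The first relies on finding $S$. Fei et al. (2019) average partial regressions over many sample splits and obtain the variance (2) for each $j$ under selection consistency. Fei and Li (2021) study a related estimator under sure screening. The second line asks for validity at all signal strengths. The de-biased LASSO (Zhang and Zhang, 2014; Van de Geer et al., 2014) typically has the larger variance $(\Sigma^{-1})_{jj}/n$, whose optimality is examined by Janková and Van de Geer (2018) and Van de Geer (2019). Cai and Guo (2017) and Xie and Huang (2026) give minimax bounds for one prespecified linear functional.

The first line excludes weak signals, while the second may give up the oracle variance at almost every coefficient. Some loss is unavoidable. Leeb and Pötscher (2008) show that consistent selection makes the maximal scaled risk diverge. Bickel (1983) and Armstrong et al. (2025) quantify the price of doing well at one value of a scalar parameter. For total squared error, the price of not knowing $S$ is logarithmic in the dimension (Donoho et al., 1992; Foster and George, 1994). These results do not say *how many* of the $p$ coefficients must miss the oracle variance at the same time. That is the relevant question for a method that reports all of them.

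We answer it for Gaussian designs and errors with known noise level. For a small tolerance $\delta$ and large $n$, the minimax count is asymptotic to $2(\sqrt\kappa-1)^2s\delta^{-1}\log(1/\delta)$. The lower bound holds when $s\log p=o(n)$, even for estimators that know $\Sigma$. The matching upper bound needs in addition either a known $\Sigma$ or $(s\log p)^3=o(n)$. The dimension does not enter the answer, although it does enter the count for SPARES with a selector that is consistent under the global null. Allowing a small exceptional set has a precedent in the confidence bands of Cai et al. (2014). We know of no earlier result on the present count.

Section 2 defines the criterion and the estimator. Section 3 states the two bounds, and Section 4 treats SPARES. Section 5 exhibits a least favourable design and Section 6 concludes. The proofs are in the Appendix.

## 2. Proposed Criterion and Method

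Fix $0<a<b<\infty$ and $c_\beta>0$. Let $\mathcal C$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[a,b]$. Let $\mathcal B_s$ be the set of vectors in $[-c_\beta,c_\beta]^p$ with at most $s$ nonzero entries. Put
$$\kappa=b/a,\qquad \Gamma=2(\sqrt\kappa-1)^2,\qquad L=\log(1/\delta).$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for a coordinate vector, and $v_{-j}$ for $v$ without its $j$th entry. Constants $c,C$ depend only on $a,b,c_\beta$.

**Regret:** Let $\beta^{j,t}$ be $\beta$ with its $j$th entry set to $t$. Neither this change nor negating $\beta$ affects $\sigma_j^2$. The regret of an estimator $\widehat\beta$ at coefficient $j$ is
$$R_j(\beta,\Sigma)=\max_{\pm}\ \sup_{|t|\le c_\beta}\ \frac{n\,\mathbf E_{(\pm\beta)^{j,t},\Sigma}(\widehat\beta_j-t)^2}{\sigma_j^2}-1.\tag{3}$$
Its worst-case number of exceptional coefficients is
$$N_n(\widehat\beta,\delta)=\sup_{\beta\in\mathcal B_s,\ \Sigma\in\mathcal C}\#\{j:R_j(\beta,\Sigma)>\delta\}.$$
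Let $N_n(\delta)$ be the infimum over all estimators. Let $N_n^*(\delta)\le N_n(\delta)$ be the infimum over estimators that may also use $\Sigma$. Randomization is allowed, and can be removed by Jensen's inequality.

The supremum over $t$ rules out such answers as $\widehat\beta=0$. The maximum over signs has no effect on estimators that are odd in $\boldsymbol Y$. For other estimators it changes the worst-case count by at most a factor of two.

**A normal means problem:** We construct the estimator in the model
$$U\sim N(\mu,\Sigma^{-1}),\qquad \Sigma\in\mathcal C\text{ known},\tag{4}$$
where $\mu$ stands for $\sqrt n\beta$. Appendix C carries it over to (1). Put $\psi_j=\sum_{l\ne j}\Sigma_{jl}\mu_l$. Since $\mathrm{Cov}(\Sigma U,U)=I$,
$$Z_j=(\Sigma U)_j\sim N(\Sigma_{jj}\mu_j+\psi_j,\Sigma_{jj})\quad\text{is independent of }U_{-j}.\tag{5}$$
The task is therefore to estimate most of the $\psi_j$ very accurately. Let $\delta$ be small and set
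$$V=L^{1/2},\qquad \varrho=\delta/L,\qquad G=\Sigma-I/V,\qquad a'=a-1/V,\qquad b'=b-1/V.$$

**Step 1, splitting:** Add independent $N(0,VI-\Sigma^{-1})$ noise to $U$ to obtain $\widetilde U$, and put $U'=G^{-1}(\Sigma U-\widetilde U/V)$. Then $\widetilde U\sim N(\mu,VI)$ and $U'\sim N(\mu,G^{-1})$ are independent. This is Gaussian randomization as in Rasines and Young (2023).

**Step 2, adding decoys:** Draw independent $K_l$ with $\mathbf P(K_l=i)=(1-\varrho)\varrho^i$ for $i\ge0$, and set $\nu_l=K_l\widetilde U_l$. Adding an independent Brownian bridge to $uG^{1/2}(U'+\nu)$ gives
$$\Xi_u=uG^{1/2}(\mu+\nu)+W_u,\qquad 0\le u\le1,$$
where $W$ is a standard Brownian motion independent of $(\widetilde U,\nu)$. Let $M_u^\mu$ be the conditional mean of $\mu+\nu$ given $\widetilde U$ and the path up to time $u$, computed with $\mu$ known. The same formula evaluated at $\mu=0$ is a statistic $M_u^0$. Define
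$$\check\mu=\int_0^1M_u^0\,du-\nu,\qquad w_j=(G-\sqrt{a'b'}\,I)e_j,\qquad f_j=w_j^{\mathrm T}\check\mu.\tag{6}$$
When $\mu_j=0$ we have $w_j^{\mathrm T}\mu=\psi_j$, so $f_j$ estimates $\psi_j$. The average over $u$ is a progressive mixture in the sense of Yang and Barron (1999).

**Step 3, removing the target coefficient:** Let $\eta(x)=\mathrm{sign}(x)(|x|-L)_+$ and $\widetilde\psi_j=\sum_{l\ne j}\Sigma_{jl}\eta(\widetilde U_l)$. Regard $f_j$ as a randomized function of $\widetilde U_{-j}$, $U'_{-j}$, $\widetilde U_j$ and $(GU')_j$. Evaluate it after replacing the last two arguments by fresh independent draws from $N(0,V)$ and $N(\widetilde\psi_j,G_{jj})$. Project the result onto $[\widetilde\psi_j-1,\widetilde\psi_j+1]$ and call it $\widehat\psi_j$. The estimator is
$$\widehat\mu_j=(Z_j-\widehat\psi_j)/\Sigma_{jj}.\tag{7}$$

The decoys are what removes the dimension. They occupy a fraction $\varrho$ of all coordinates, so each true signal costs only about $\log(1/\varrho)$ in relative entropy. Their total size grows with $p$, but their effect on any one $f_j$ is small.

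## 3. Theoretical Results

We use the following assumptions throughout.

(C1). Gaussian Data: The rows of $\boldsymbol X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\in\mathcal C$, and $\boldsymbol\varepsilon\sim N(0,I_n)$ is independent of $\boldsymbol X$.

(C2). Dimensions: $p\ge n$, $s\ge1$ and $s\log p=o(n)$.

### 3.1 *The lower bound*

**Theorem 1.** *Under (C1) and (C2),*
$$\liminf_{\delta\to0}\ \liminf_{n\to\infty}\ \frac{\delta\,N_n^*(\delta)}{s\log(1/\delta)}\ \ge\ \Gamma.$$

**Remark 1.** The proof uses signals of order $n^{-1/2}$. It needs only $|t|\le T_n/\sqrt n$ in (3), where $T_n\to\infty$ arbitrarily slowly. The theorem is consistent with Theorem 2 of Fei et al. (2019). It limits what any method can deliver in mean squared error once their selection assumption is dropped.

### 3.2 *Attaining the bound*

Let $\varphi(x)=\mathbf E\,\eta(x+V^{1/2}\xi)-x$ with $\xi\sim N(0,1)$, so that $|\varphi|\le L$. For $\mu$ with support $S$, $|S|\le s$, define
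$$D_j(\mu,\Sigma)=\Big(\sum_{l\in S}\Sigma_{jl}^2\Big)^{1/2}+\Big|\sum_{l\in S}\Sigma_{jl}\varphi(\mu_l)\Big|.$$
Since $\|\Sigma\|\le b$,
$$\sum_jD_j^2\le2b^2s(1+L^2).\tag{8}$$

**Proposition 1.** *In model (4), let $\mu$ have support $S$ with $|S|\le s$. There are numbers $x_j=x_j(\mu,\Sigma)\ge0$ with $\sum_jx_j\le\{1+o(1)\}\Gamma sL$ such that the estimator (7) satisfies*
$$\Sigma_{jj}\,\mathbf E_{\pm\mu+te_j}(\widehat\mu_j-t)^2\le1+x_j+o(\delta)$$
*for both signs, all real $t$, and all $j\notin S$ with $D_j\le L^{-2}$. The $o(\cdot)$ terms refer to $\delta\to0$ and are uniform in $p,s,j,\mu,\Sigma$.*

**Theorem 2.** *Under (C1) and (C2),*
$$\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \frac{\delta\,N_n^*(\delta)}{s\log(1/\delta)}\ \le\ \Gamma.$$
*If also $(s\log p)^3=o(n)$, the same bound holds for $N_n(\delta)$.*

**Remark 2.** Theorems 1 and 2 identify the minimax count with its constant. No sparsity of $\Sigma$ or $\Sigma^{-1}$ is assumed. When $(s\log p)^3=o(n)$, knowing the precision matrix does not change the leading term.

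## 4. Consequences for SPARES

Each of the $B$ resamples in SPARES draws $\lfloor n/2\rfloor$ observations with replacement. Variables are selected on the observations left out. The drawn observations are then used to regress the response on the selected variables and variable $j$, and the $B$ estimates of $\beta_j$ are averaged. We impose only the following condition on the selector.

(C3). Consistency under the Global Null: For $\beta=0$ and every sequence $\Sigma\in\mathcal C$, the probability that all $B$ selected sets are empty tends to one.

If assumption (B3) of Fei et al. (2019) holds on the subsamples at $\beta=0$, each selected set is nonempty with probability $o(1/n)$. Their choice $B=O(n)$ then gives (C3).

**Theorem 3.** *Assume (C1)–(C3) and $s\log p=o(\sqrt n)$. For each fixed $\delta>0$,*
$$\liminf_{n\to\infty}\ \frac{\delta\,N_n(\widehat\beta_{\mathrm{SPARES}},\delta)}{s\log(p/s^2)}\ \ge\ \frac\Gamma2.$$

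**Remark 3.** If $(s\log p)^3=o(n)$, then $\log(p/s^2)\ge\frac13\log p$ for large $n$. For small fixed $\delta$, SPARES then has at least of order $\log p$ times the minimax number of exceptions, whichever selector satisfying (C3) is used. The proof takes $t=0$ in (3), so the exceptions are biased estimates of coefficients that are truly zero.

## 5. A Least Favourable Design

In their Example 2, Fei et al. (2019) report larger biases at noise variables that are correlated with moderate signals. The following design is an extreme case of that configuration.

**Example 1.** Let $d$ be a power of two and $m$ a multiple of $d$. Stack $m/d$ copies of a $d\times d$ Hadamard matrix and divide by $\sqrt m$. The resulting matrix $A$ has entries $\pm m^{-1/2}$ and orthonormal columns. With $w=\sqrt a/(\sqrt a+\sqrt b)$, define
$$Q=\begin{pmatrix}\sqrt w\,I_d\\ \sqrt{1-w}\,A\end{pmatrix},\qquad \Sigma^{(d,m)}=aI_{d+m}+(b-a)QQ^{\mathrm T}.$$
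Since $Q^{\mathrm T}Q=I_d$, the eigenvalues are $a$ and $b$. Call the first $d$ variables *hubs* and the others *leaves*.

The hubs are uncorrelated, each with variance $\sqrt{ab}$. The leaves have a common variance $\Sigma_{jj}\in[a,a+bd/m]$. Every hub and leaf have the same squared correlation,
$$\rho^2=\frac{(\sqrt b-\sqrt a)^2}{m\Sigma_{jj}},\qquad\text{so that}\qquad m\rho^2\to\Gamma/2\quad\text{as }d/m\to0.\tag{9}$$
A signal on one hub cannot be located if its standardized size is below $\sqrt{2\log d}$, yet it biases all $m$ leaves. Theorem 1 uses $s$ such blocks. Theorem 3 uses many blocks with $d=1$.

## 6. Conclusion

Under the conditions of Theorem 2, and for each small fixed tolerance, the oracle variance is attainable outside a set of $O(s)$ coefficients with no lower bound on the signal strength. Theorem 1 shows that the leading term of this count is exact as the tolerance shrinks. In the range of Theorem 3, consistent selection under the global null forces SPARES to have a count of larger order.

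The lower bounds apply to every model that contains the Gaussian one. The upper bound uses normality and a known noise level, and its estimator involves high-dimensional posterior means. We do not know whether the constant can be reached in polynomial time, or how far the condition $(s\log p)^3=o(n)$ can be relaxed when $\Sigma$ is unknown.

## Appendix

We use two standard facts.

(F1). If $|T|+x\le n$, then $\|\boldsymbol X_T^{\mathrm T}\boldsymbol X_T/n-\Sigma_T\|\le C\{(|T|+x)/n\}^{1/2}$ with probability at least $1-2e^{-x}$ (Vershynin, 2018).

(F2). If $s\log p=o(n_0)$, a suitably tuned LASSO $\widetilde\beta$ based on $n_0$ observations satisfies $\|\widetilde\beta-\beta\|^2\le C_0s\log p/n_0$ with probability $1-O(p^{-2})$, uniformly over $\mathcal B_{s+1}\times\mathcal C$ (Bickel et al., 2009; Raskutti et al., 2010).

### A. *Proof of Theorem 1*

Fix $0<r<1$. Let $d$ be the largest power of two not exceeding $1/\delta$, and $m$ the largest multiple of $d$ not exceeding $r^2\Gamma L/\delta$. Put $\tau^2=2r\log d$. As $\delta\to0$ we have $d/m\to0$, and (9) gives
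$$m\sim r^2\Gamma L/\delta,\qquad \rho^2\tau^2\sim\delta/r,\qquad \rho^2=o(\delta).\tag{10}$$
Let $\Sigma$ be block diagonal, with $s$ copies of $\Sigma^{(d,m)}$ on a set $J$ and $aI$ elsewhere. For fixed $\delta$, $|J|=o(n)$. All coefficient vectors below are supported on $J$.

**Reduction to (4).** By (F1), there is $n_+=n\{1+o(1)\}$ such that $\boldsymbol X_J^{\mathrm T}\boldsymbol X_J\preceq n_+\Sigma_J$ with probability tending to one. Given $U\sim N(\mu,\Sigma_J^{-1})$ with $\mu=\sqrt{n_+}\beta_J$, draw $\boldsymbol X$ independently. On the event just described, put
$$\boldsymbol Y=\boldsymbol X_JU/\sqrt{n_+}+\boldsymbol\varepsilon',\qquad \boldsymbol\varepsilon'\sim N(0,I-\boldsymbol X_J\Sigma_J^{-1}\boldsymbol X_J^{\mathrm T}/n_+).$$
Then $\boldsymbol Y\mid\boldsymbol X\sim N(\boldsymbol X\beta,I)$. Given any estimator $\widehat\beta$, set $\widehat\mu_j=\sqrt{n_+}\widehat\beta_j$ on this event and $\widehat\mu_j=U_j$ off it. The risk of $\widehat\mu_j$ is at most $n_+\mathbf E(\widehat\beta_j-\beta_j)^2+o(1)$.

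**The prior.** Independently in each block, choose $\theta_i$ uniformly from $\{\pm e_1,\ldots,\pm e_d\}$. Give the hubs of that block the means $\tau(ab)^{-1/4}\theta_i$ and the leaves mean zero. Write $\theta=(\theta_1,\ldots,\theta_s)$. The hub coordinates of $(ab)^{-1/4}\Sigma_JU$ are sufficient for $\theta$. They form independent vectors $H_i\sim N(\tau\theta_i,I_d)$.

We claim that every statistic $g$ with $|g|\le1$ satisfies
$$\mathrm{Var}\{\mathbf E(g\mid\theta)\}\le\lambda_d,\tag{11}$$
where $\lambda_d$ does not depend on $s$ and tends to zero as $d\to\infty$.

For one block, consider the Markov kernel that draws $H_1$ given $\theta_1$ and then draws $\theta_1'$ from the posterior. It is symmetric and positive semidefinite. By symmetry, it stays put with some probability $q_1$, flips the sign with probability $q_2$, and moves to each other state with probability $q_3$. Its eigenvalues on mean-zero functions are $q_1-q_2$ and $q_1+q_2-2q_3$. Both are at most
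$$\lambda_d:=q_1+q_2=\mathbf E\Big\{\frac{\cosh(\tau H_{11})}{\sum_{k\le d}\cosh(\tau H_{1k})}\ \Big|\ \theta_1=e_1\Big\}.$$
Here $|H_{11}|=\tau+O_p(1)$, whereas $\max_{k>1}|H_{1k}|/\tau\to r^{-1/2}>1$ in probability. Hence $\lambda_d\to0$.

The kernel for $s$ blocks is a tensor power, so its eigenvalues on mean-zero functions are also at most $\lambda_d$, as in Witsenhausen (1975). That kernel equals $TT^*$, where $Tg=\mathbf E(g\mid\theta)$. Together with sufficiency, this proves (11).

**The regret of one leaf.** Fix a leaf $j$. Then $\psi_j/\Sigma_{jj}=\chi(\theta)\Delta$, where $\chi(\theta)=\pm1$ is odd in $\theta$ and $\Sigma_{jj}\Delta^2=\rho^2\tau^2$. For fixed $\theta$, replace the zero mean of this leaf by
$$\mu_j=u-\chi(\theta)\Delta,\qquad u\sim\mathrm{Uniform}[-T_n,T_n],$$
with $T_n\to\infty$ and $T_n=o(\sqrt n)$.

By (5), the pair $(u,Z_j)$ is independent of $U_{-j}$ and its law does not involve $\theta$. Let $\bar u=\mathbf E(u\mid Z_j)$. Its mean squared error tends to $1/\Sigma_{jj}$. By orthogonality, the risk averaged over $u$ is
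$$\mathbf E(\bar u-u)^2+\Delta^2\,\mathbf E_\theta\{(\bar u-\widehat\mu_j)/\Delta-\chi(\theta)\}^2.$$
Let $g$ be the projection of $(\bar u-\widehat\mu_j)/\Delta$ onto $[-1,1]$, and put $\phi(\theta)=\mathbf E_\theta g$. The second term above is at least $\Delta^2\{1-\chi(\theta)\phi(\theta)\}^2$. At one of $\theta$ and $-\theta$ it is therefore at least $\Delta^2\{1-\zeta_j(\theta)\}^2$, where
$$\zeta_j(\theta)=|\phi(\theta)-\phi(-\theta)|/2\le1.$$
Since $\sigma_j^2=1/\{\Sigma_{jj}(1-\rho^2)\}$, we obtain, uniformly in $j$ and $\theta$ as $n\to\infty$,
$$1+R_j\ge(1-\rho^2)\big[1+\rho^2\tau^2\{1-\zeta_j(\theta)\}^2\big]-o(1).\tag{12}$$

**Counting.** The statistic $g$ is a function of $U_{-j}$ and of independent variables whose law is free of $\theta$. The law of $U_{-j}$ is the same as when $\mu_j=0$. Thus (11) applies and gives $\mathbf E\zeta_j^2\le\mathrm{Var}(\phi)\le\lambda_d$.

By Markov's inequality, some $\theta$ has $\zeta_j(\theta)\le\lambda_d^{1/4}$ for at least $(1-\lambda_d^{1/2})sm$ leaves. By (10) and (12), these leaves have $R_j>\delta$ when $\delta$ is small and $n$ is large. Their number is at least $\{1-o(1)\}r^2\Gamma sL/\delta$. Let $r\uparrow1$. ∎

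### B. *Proof of Proposition 1*

**Lemma 1.** *We can write $\check\mu-\mu=\Delta_1+\Delta_2$, where, for every fixed vector $w$,*
$$\mathbf E\,\Delta_1^{\mathrm T}G\Delta_1\le2s\log(1/\varrho)+bsV,\qquad \mathbf E(w^{\mathrm T}\Delta_2)^2\le8\|w_S\|^2/a'+8\varrho V\|w\|^2.$$

*Proof.* Condition on $\widetilde U=y$ and set
$$\Delta_1=\int_0^1(M_u^0-M_u^\mu)\,du,\qquad \Delta_2=\int_0^1(M_u^\mu-\mu-\nu)\,du.$$
Let $P_\mu$ be the law of $\Xi$. Under $P_\mu$, the process $\Xi$ has drift $G^{1/2}M_u^\mu$ in its own filtration. The mismatched estimation identity for two priors with finite second moments (Verdú, 2010; Weissman, 2010), a consequence of Girsanov's theorem, states that
$$\mathrm{KL}(P_\mu\|P_0)=\frac12\int_0^1\mathbf E_\mu\|G^{1/2}(M_u^\mu-M_u^0)\|^2\,du.$$
By Jensen's inequality, $\mathbf E\Delta_1^{\mathrm T}G\Delta_1\le2\,\mathrm{KL}(P_\mu\|P_0)$.

For $l\in S$ we have $\mu_l+\nu_l=(K_l+1)y_l+(\mu_l-y_l)$. The relative entropy of the law of $K_l+1$ from that of $K_l$ is $\log(1/\varrho)$. Compare $(K+\mathbf 1_S,\Xi)$ under $\mu$ with $(K,\Xi)$ under $0$. The chain rule and data processing give
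$$\mathrm{KL}(P_\mu\|P_0)\le s\log(1/\varrho)+\tfrac b2\|(y-\mu)_S\|^2.$$
Averaging over $y$ proves the first bound.

Next, $\mathbf E\{w^{\mathrm T}(M_u^\mu-\mu-\nu)\}^2$ is the smallest mean squared error for estimating $w^{\mathrm T}\nu$ at time $u$ when $\mu$ is known. One competitor estimates $\nu_l$ by $(G^{-1/2}\Xi_u/u-\mu)_l$ for $l\in S$, and by its prior mean otherwise. Since $\mathrm{Var}(K_l)\le4\varrho$, its mean squared error is at most
$$\frac{\|w_S\|^2}{ua'}+4\varrho\sum_{l\notin S}w_l^2y_l^2.$$
Apply Minkowski's inequality with $\int_0^1u^{-1/2}du=2$, and use $\mathbf Ey_l^2=V$ for $l\notin S$. ∎

**The error of $f_j$.** The function $x\mapsto(x-\sqrt{a'b'})^2/x$ is convex and equals $(\sqrt{b'}-\sqrt{a'})^2$ at both $a'$ and $b'$. This is the constant in the inequality of Shisha and Mond (1967). Lemma 1 therefore gives
$$\sum_j\mathbf E(w_j^{\mathrm T}\Delta_1)^2\le(\sqrt{b'}-\sqrt{a'})^2\,\mathbf E\Delta_1^{\mathrm T}G\Delta_1\le\{1+o(1)\}a\Gamma sL.$$
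For $j\notin S$ we have $f_j-\psi_j=w_j^{\mathrm T}(\Delta_1+\Delta_2)$. Use $(x+y)^2\le(1+L^{-1/4})x^2+(1+L^{1/4})y^2$ and $\varrho V=\delta L^{-1/2}$ to get
$$\mathbf E_\mu(f_j-\psi_j)^2\le x_j'+o(\delta),\qquad x_j'=(1+L^{-1/4})\,\mathbf E(w_j^{\mathrm T}\Delta_1)^2+CL^{1/4}\|(w_j)_S\|^2.\tag{13}$$
Because $\sum_j\|(w_j)_S\|^2\le b^2s$, we have $\sum_jx_j'\le\{1+o(1)\}a\Gamma sL$.

**The error of $\widetilde\psi_j$.** Let $j\notin S$ and $D_j\le L^{-2}$. Then
$$\widetilde\psi_j-\psi_j=\sum_{l\in S}\Sigma_{jl}\varphi(\mu_l)+\sum_{l\in S}\Sigma_{jl}\{\eta(\widetilde U_l)-\mathbf E\eta(\widetilde U_l)\}+\sum_{l\notin S\cup\{j\}}\Sigma_{jl}\eta(\widetilde U_l).$$
The first sum is at most $L^{-2}$ in absolute value. The second is sub-Gaussian with variance proxy $VL^{-4}=L^{-7/2}$, because $\eta$ is 1-Lipschitz. The third has independent centered terms, and its fourth moment is at most $C\,\mathbf E\eta(V^{1/2}\xi)^4\le Ce^{-cL^{3/2}}$.

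Hence $\mathbf E(\widetilde\psi_j-\psi_j)^4\le C$, and the event $\mathcal A=\{|\widetilde\psi_j-\psi_j|\le1/L\}$ has $\mathbf P(\mathcal A^c)\le Ce^{-cL^{3/2}}$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes $o(\delta)$ to $\mathbf E(\widehat\psi_j-\psi_j)^2$.

**The replacement in Step 3.** Condition on $(\widetilde U_{-j},U'_{-j})$ and suppose that $\mathcal A$ holds. Under $\mu$, the remaining arguments $\widetilde U_j$ and $(GU')_j$ are independent $N(0,V)$ and $N(\psi_j,G_{jj})$ variables. The replacements differ from them only by a standardized shift $\omega$ with $|\omega|\le C/L$.

Under the law of the replacements, the log likelihood ratio is $N(\omega^2/2,\omega^2)$. It exceeds $L^{-1/4}$ with probability at most $e^{-cL^{3/2}}$. On $\mathcal A$, the projection in Step 3 does not increase the error and bounds it by 2. Consequently
$$\mathbf E(\widehat\psi_j-\psi_j)^2\le e^{L^{-1/4}}\,\mathbf E_\mu(f_j-\psi_j)^2+o(\delta).\tag{14}$$

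The law of $\widehat\psi_j$ does not involve $\mu_j$, and $\widehat\psi_j$ is independent of $Z_j=\widetilde U_j/V+(GU')_j$. For every $t$, therefore,
$$\Sigma_{jj}\,\mathbf E_{\mu+te_j}(\widehat\mu_j-t)^2=1+\mathbf E(\widehat\psi_j-\psi_j)^2/\Sigma_{jj}.$$
The construction commutes in distribution with a global change of sign, so the risk is the same at $-\mu+te_j$. Combine (13) and (14), and take $x_j=e^{L^{-1/4}}x_j'/a$. ∎

### C. *Proof of Theorem 2*

The next lemma transfers a risk bound between Gaussian experiments with nearly the same geometry. It is an application of the interpolation formula of Kahane (1985).

**Lemma 2.** *Let $f$ be a bounded real function on a set $\Theta$. For $i=0,1$, let experiment $i$ observe $N(g_i(\theta),I)$ in a Euclidean space. Suppose that, for all $\theta,\theta'$,*
$$\big|\,\|g_1(\theta)-g_1(\theta')\|^2-\|g_0(\theta)-g_0(\theta')\|^2\big|\le\gamma.$$
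*If an estimator of $f(\theta)$ has mean squared error $r_0(\theta)$ in experiment 0, then some estimator with values in $[\inf f,\sup f]$ has mean squared error at most $e^{3\gamma/2}r_0(\theta)$ in experiment 1, for all $\theta$.*

*Proof.* Translate $g_0$ and $g_1$ so that they vanish at a common point. The kernels $k_i(\theta,\theta')=g_i(\theta)^{\mathrm T}g_i(\theta')$ then differ by at most $3\gamma/2$.

Fix a finitely supported prior $\pi$. Let $W_u$ be a centered Gaussian vector with covariance $k_u=(1-u)k_0+uk_1$, and define
$$z_\theta=\pi_\theta\,e^{W_u(\theta)-k_u(\theta,\theta)/2},\qquad \bar f=\frac{\sum z_\theta f(\theta)}{\sum z_\theta},\qquad \Phi(z)=\sum_\theta z_\theta\{f(\theta)-\bar f\}^2.$$
At $u=0$ and $u=1$, the quantity $F(u)=\mathbf E\Phi(z)$ is the Bayes risk in the corresponding experiment. Direct differentiation gives $\partial_\theta\partial_{\theta'}\Phi=-2\{f(\theta)-\bar f\}\{f(\theta')-\bar f\}/\sum z$. Gaussian integration by parts gives
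$$F'(u)=\frac12\sum_{\theta,\theta'}(k_1-k_0)(\theta,\theta')\,\mathbf E\big(z_\theta z_{\theta'}\,\partial_\theta\partial_{\theta'}\Phi\big).$$
By the Cauchy–Schwarz inequality,
$$|F'(u)|\le\frac{3\gamma}2\,\mathbf E\frac{(\sum z_\theta|f(\theta)-\bar f|)^2}{\sum z_\theta}\le\frac{3\gamma}2F(u).$$
Hence $F(1)\le e^{3\gamma/2}\sum\pi_\theta r_0(\theta)$.

Estimators with values in $[\inf f,\sup f]$ form a convex weak-$*$ compact subset of $L^\infty$, on which each risk is convex and lower semicontinuous. The minimax theorem gives an estimator that meets the bound on any given finite subset of $\Theta$. Compactness gives one that meets it on all of $\Theta$. ∎

Fix a small $\delta$. In both cases below, $\mu$ is a deterministic multiple of $\beta$. We shall show that, uniformly as $n\to\infty$,
$$1+R_j\le\{1+o_n(1)\}\{1+\bar x_j+o(\delta)\}\qquad\text{if }j\notin S\text{ and }D_j(\mu,\Sigma)\le\tfrac12L^{-2},\tag{15}$$
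where $\bar x_j\ge0$ and $\sum_j\bar x_j\le\{1+o(1)\}\Gamma sL$. By (8), at most $CsL^6=o(s/\delta)$ coefficients are not covered by (15). Among the rest, $R_j>\delta$ forces $\bar x_j\ge\{1-o(1)\}\delta$ for large $n$. The theorem therefore follows from (15).

Our estimators take values in $[-c_\beta,c_\beta]$. Events of probability $O(p^{-2})$ thus contribute $o(1)$ to the scaled risk, and we ignore them.

**Unknown covariance.** Put $\epsilon_n=C(s\log p/n)^{1/2}$. Since $(s\log p)^3=o(n)$, we can choose $n_0=o(n)$ with $\epsilon_n\,ns\log p/n_0\to0$. Compute $\widetilde\beta$ of (F2) from $n_0$ observations. Let $(\boldsymbol X,\boldsymbol Y)$ now denote the other $n_1=n-n_0$ observations, and put $\mu=\sqrt{n_1}\beta$.

By (F1) and a union bound, with probability $1-O(p^{-2})$ every principal submatrix of $\boldsymbol X^{\mathrm T}\boldsymbol X/n_1-\Sigma$ of order $2s+2$ has norm at most $\epsilon_n$. Using $\boldsymbol X$ alone, choose $\widetilde\Sigma\in\mathcal C$ that has this property in place of $\Sigma$, with bound $2\epsilon_n$. If there is none, take $aI$.

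Condition on $(\boldsymbol X,\widetilde\beta)$ and apply Lemma 2 with
$$\Theta=\{\sqrt{n_1}\beta':\ \beta'\in\mathcal B_{s+1},\ \|\beta'-\widetilde\beta\|^2\le C_0s\log p/n_0\},$$
$$f(\theta)=\theta_j,\qquad g_0(\theta)=\widetilde\Sigma^{1/2}\theta,\qquad g_1(\theta)=\boldsymbol X\theta/\sqrt{n_1}.$$
Experiment 1 is the regression itself, and experiment 0 is (4) with covariance parameter $\widetilde\Sigma$. Differences of points in $\Theta$ are $(2s+2)$-sparse, so we may take $\gamma=8C_0\epsilon_nns\log p/n_0\to0$.

Transfer the estimator (7), built with $\widetilde\Sigma$, and divide by $\sqrt{n_1}$ to define $\widehat\beta_j$. If $\Theta$ is empty or no suitable $\widetilde\Sigma$ exists, put $\widehat\beta_j=0$. None of this uses $\Sigma$. At an extra cost of $1/n$ in scaled risk, the transferred estimator can be taken from a countable family of step functions, and $\widetilde\Sigma$ from a countable dense subset of $\mathcal C$. All choices can therefore be made measurably.

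For each sign and each $t$ in (3), the true scaled parameter lies in $\Theta$ with probability $1-O(p^{-2})$. Also $\|(\widetilde\Sigma-\Sigma)_{S\cup\{j\}}\|\le3\epsilon_n$. It follows that $\widetilde\Sigma_{jj}=\Sigma_{jj}+o(1)$ and
$$|D_j(\mu,\widetilde\Sigma)-D_j(\mu,\Sigma)|\le3\epsilon_n(1+L\sqrt s)\to0.$$
The law of $\widetilde\Sigma$ does not depend on $j$, $t$ or the sign. Proposition 1 and $\sigma_j^2\ge1/\Sigma_{jj}$ now give (15) with $\bar x_j=\mathbf E\,x_j(\mu,\widetilde\Sigma)$.

**Known covariance.** Choose $n_0=o(n)$ with $ns\log p=o(n_0^2)$, and split the sample into parts of sizes $n_0$, $n_0$ and $n_1$. Let $\beta'\in\mathcal B_{s+1}$ be the true coefficient vector. Compute $\widetilde\beta$ from the first part and condition on it, assuming the bound in (F2). Put
$$h=\beta'-\widetilde\beta,\qquad v^2=1+h^{\mathrm T}\Sigma h,\qquad n_-=\frac{n_1}{1+bC_0s\log p/n_0}.$$
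Then $n_-\sim n$ and $v^2n_-\le n_1$. Let $\widehat v^2$ be the mean squared residual of $\widetilde\beta$ on the second part, and let $\lambda=\min\{1,\widehat v(n_-/n_1)^{1/2}\}$. On the third part, put $\widetilde{\boldsymbol Y}=\boldsymbol Y-\boldsymbol X\widetilde\beta$ and
$$U=\sqrt{n_-}\,\widetilde\beta+\lambda\,\Sigma^{-1}\boldsymbol X^{\mathrm T}\widetilde{\boldsymbol Y}/\|\widetilde{\boldsymbol Y}\|+(1-\lambda^2)^{1/2}\,\Sigma^{-1/2}\xi,$$
with an independent $\xi\sim N(0,I_p)$. Gaussian conditioning shows that, given $\widetilde{\boldsymbol Y}$ and $\lambda$,
$$U\sim N\big(\sqrt{n_-}\beta'+\omega h,\ \Sigma^{-1}-\lambda^2hh^{\mathrm T}/v^2\big),\qquad \omega=\lambda\|\widetilde{\boldsymbol Y}\|/v^2-\sqrt{n_-}.$$

We have $|\omega|\le|\widehat v-v|\,\|\widetilde{\boldsymbol Y}\|+\big|\|\widetilde{\boldsymbol Y}\|/v-\sqrt{n_1}\big|$. Moments of chi-squared variables give $\mathbf E\omega^4\le C(n/n_0)^2$, so $\mathbf E(\omega\|h\|)^4\to0$.

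After whitening, the conditional law above differs from $N(\sqrt{n_-}\beta',\Sigma^{-1})$ in only one direction. The total variation distance from the law of $U$ to this normal law is therefore at most $C\,\mathbf E(|\omega|\|h\|+\|h\|^2)\le\gamma_n$, for a sequence $\gamma_n\to0$ free of $(\beta',\Sigma)$. The fourth moment of $U_j-\sqrt{n_-}\beta'_j$ is bounded under both laws.

Apply (7) to $U$ and project the result onto $[U_j-M,U_j+M]$, where $M\ge1$. In the exact model (4), projection can increase the error only when the error of $U_j$ exceeds $M$, so it adds $O(M^{-2})$ to the risk. The projected error has fourth moment $O(M^4)$ under both laws, so the two risks differ by $O(M^2\gamma_n^{1/2})$.

Let $M\to\infty$ slowly, divide by $\sqrt{n_-}$, and project onto $[-c_\beta,c_\beta]$. Taking $\beta'=(\pm\beta)^{j,t}$, Proposition 1 gives (15) with $\mu=\sqrt{n_-}\beta$ and $\bar x_j=x_j(\mu,\Sigma)$. ∎

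### D. *Proof of Theorem 3*

Put $\ell=\log(p/s^2)$, which tends to infinity. Fix $0<r<1$ and let $m=\lfloor r^2\Gamma\ell/(2\delta)\rfloor$. Let $\Sigma$ consist of $p'=\lfloor p/(m+1)\rfloor$ copies of $\Sigma^{(1,m)}$, with $aI$ on the remaining coordinates. Choose $s$ of the $p'$ hubs uniformly at random and give each the coefficient $v^{1/2}(ab)^{-1/4}$, where $v=r\ell/n$.

**The signals are undetectable.** We use the second moment method of Ingster et al. (2010). Take two independent draws $\beta,\beta'$ whose supports share $O$ hubs. Under $\beta=0$, the product of their likelihood ratios has expectation
$$\mathbf E\,e^{\beta^{\mathrm T}\boldsymbol X^{\mathrm T}\boldsymbol X\beta'}=\{(1-vO)^2-s^2v^2\}^{-n/2}\le\exp[\{r+o(1)\}\ell O+o(1)],$$
because $ns^2v^2\to0$. The hypergeometric variable $O$ satisfies $\mathbf Ee^{xO}\le\exp(s^2e^x/p')$ for $x\ge0$, and $s^2/p'\le2(m+1)e^{-\ell}$. The chi-squared divergence of the mixture from the null therefore tends to zero.

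By (C3), all $B$ selected sets are empty with probability tending to one under the mixture. The same then holds along some sequence of vectors $\beta$ in its support. Fix such a sequence.

**The leaves are biased.** Let $j$ be one of the $sm$ leaves of the active hubs, so that $\beta_j=0$. We can write $\boldsymbol Y=\gamma_jX_j+\boldsymbol e$, where $\boldsymbol e$ is independent of $X_j$ and has i.i.d. centered normal entries with variance at least one. By (9),
$$n\Sigma_{jj}\gamma_j^2=\rho^2r\ell\to\delta/r,\qquad \Sigma_{jj}\sigma_j^2=(1-\rho^2)^{-1}\to1.$$

If every selected set is replaced by the empty set, the SPARES estimate has the form $\boldsymbol w^{\mathrm T}\boldsymbol Y$. Here $\boldsymbol w$ depends only on $X_j$ and the resampling counts, and $\boldsymbol w^{\mathrm T}X_j=1$. Given these, the estimate is normal with mean $\gamma_j$ and variance at least $\|\boldsymbol w\|^2\ge\|X_j\|^{-2}$.

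SPARES equals this estimate with probability tending to one, and $n\Sigma_{jj}/\|X_j\|^2\to1$ in probability. For each $M$, uniformly over these leaves,
$$\liminf_{n\to\infty}\mathbf E\min\{n\Sigma_{jj}\widehat\beta_j^2,M\}\ \ge\ \inf_{z\ge1}\mathbf E\min\{(\sqrt{\delta/r}+z\xi)^2,M\},\qquad \xi\sim N(0,1).$$
The right side tends to $1+\delta/r$ as $M\to\infty$. Thus all $sm$ leaves have $R_j>\delta$ for large $n$. Let $r\uparrow1$. ∎
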